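# Deciding Equivalence of DiP Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

DiP automata describe online algorithms that add Laplace noise to a stream of real inputs, store some of the noisy values, and compare later values against them. We consider the problem of checking whether two such automata have the same output distribution on every input stream, and show that it is PSPACE-complete. The result allows any number of storage variables, state-dependent rational means and positive rational scaling factors, non-input states, and real-valued outputs. It does not assume output distinction, strong feasibility or well-formedness. Equivalence at one algebraic privacy budget $\epsilon>0$ implies equivalence at every budget, and inequivalent automata differ on a stream of at most exponential length. Checking that an automaton's output is independent of its input values is also PSPACE-complete. In contrast, it is undecidable whether the output probabilities of one automaton are at most those of another for all $\epsilon$.

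## 1 Introduction

Differential privacy is a property of the output distribution of an algorithm, and quite different programs can have the same distribution. For instance, the permute-and-flip mechanism turned out to be identical to report-noisy-max with exponential noise [6]. An identity of this kind transfers every privacy and accuracy guarantee from one program to the other.

DiP automata (DiPA) were introduced by Chadha, Sistla and Viswanathan [3] to model online mechanisms such as the sparse vector technique. With Bhusal, they extended the model to several storage variables [4]. They showed that a graph condition, *well-formedness*, implies differential privacy and can be checked in polynomial space. The condition is also necessary for strongly feasible automata that are *output-distinct*, that is, whose outputs identify the transitions taken.

In this paper, we ask when two DiPA describe the same mechanism. To our knowledge, the question has not been considered. Comparing graphs does not answer it. Many runs may contribute to one output, and noise can sometimes be moved from one state to another without any observable effect. Running the two automata side by side does not work either: with shared noise, a pair of DiPA can simulate a two-counter machine.

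**Contributions.** We show that equivalence of DiPA is PSPACE-complete, with none of the structural assumptions used in [4]. The answer is the same for all algebraic $\epsilon>0$, and a negative answer has a witness of at most exponential length. The same method decides *perfect privacy*, the case of zero privacy loss, without output distinction. We also show that replacing equality of probabilities by an inequality makes the problem undecidable.

The upper bound has three steps. First, a differential operator removes the Laplace noise from the inputs. What remains is a sum of derivatives of piecewise exponential functions, and it may be supported entirely on ties among the inputs. Second, we construct test functions that detect every such sum and whose effect can be computed with finite memory, however many inputs are tied. This is the main technical step. Third, we expand the result in a basis indexed by forests, which reduces the problem to linear algebra.

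**Organization.** Sections 2 and 3 give background and state the results. Section 4 introduces an intermediate model and carries out the first two steps. Section 5 proves the upper bounds and Section 6 the lower bounds. Related work, a discussion and conclusions follow. Two longer proofs are given in full in the appendices.

## 2 Preliminaries

We write $[P]$ for the indicator of a condition $P$. Numbers are encoded in binary.

**Laplace distribution.** For $b>0$, $\mathsf{Lap}(b,\mu)$ has density $\frac b2e^{-b|x-\mu|}$.

**Schwartz distributions.** Derivatives are taken in the sense of distributions. We use three standard facts [8].

- **(D1)** The operator $1-b^{-2}\partial^2$ maps the density of $\mathsf{Lap}(b,0)$ to the Dirac mass $\delta$.
- **(D2)** A distribution in variables $(x,v)$ that is supported in $\{v=0\}$ is locally a finite sum $\sum_\theta f_\theta(x)\otimes\partial^\theta\delta(v)$, with unique distributions $f_\theta$ [8, Theorem 2.3.5].
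- **(D3)** Suppose a distribution on a box is annihilated, for each coordinate $x_j$, by a nonzero polynomial in $\partial_j$. Then it is an exponential polynomial.

**Transcendence.** If $\epsilon\ne0$ is algebraic, then $e^\epsilon$ is transcendental (Hermite–Lindemann).

**Weighted automata.** A $\mathbb Q$-weighted automaton assigns to a word $\ell_1\cdots\ell_n$ the number $\iota M_{\ell_1}\cdots M_{\ell_n}\eta$, for rational matrices $M_\ell$ and vectors $\iota,\eta$. Whether all these numbers vanish can be decided in NC, hence in polylogarithmic space [9, 13].

## 3 DiPA

### 3.1 Syntax

We use the model of [4]. A DiPA has a finite set of states, divided into *input* and *non-input* states. It also has an initial state, a finite output alphabet $\Gamma$, and $k$ real storage variables. Each state carries rationals $(d,\mu,d',\mu')$. The *scaling factors* $d,d'$ are positive.

A transition has a source, a target, and three further components:

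- a guard, which is a conjunction of tests $\mathsf{insample}\ge\mathsf v$ or $\mathsf{insample}<\mathsf v$ on storage variables $\mathsf v$;
- an output in $\Gamma\cup\{\mathsf{insample},\mathsf{insample}'\}$;
- a set of variables to be overwritten by $\mathsf{insample}$.

Guards leaving the same state are mutually exclusive. A transition from a non-input state has the guard $\mathsf{true}$. Variables are assigned before they are tested.

### 3.2 Semantics

Fix $\epsilon>0$. At an input state the automaton reads a real number $a$. At a non-input state it reads the symbol $\tau$, and we put $a=0$. It independently draws
$$\mathsf{insample}\sim\mathsf{Lap}(d\epsilon,\mu+a),\qquad \mathsf{insample}'\sim\mathsf{Lap}(d'\epsilon,\mu'+a),$$
and takes the enabled transition. It stops if there is none, or if the input is of the wrong kind.

Let $\sigma\in(\mathbb R\cup\{\tau\})^n$, and let $\gamma$ be a sequence of $n$ symbols and real intervals. We write $\Pr^\epsilon_{\mathcal A}(\sigma,\gamma)$ for the probability that $\mathcal A$ reads all of $\sigma$ and produces outputs matching $\gamma$.

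**Definition 1.** DiPA $\mathcal A$ and $\mathcal B$ are *equivalent at $\epsilon$* if $\Pr^\epsilon_{\mathcal A}(\sigma,\gamma)=\Pr^\epsilon_{\mathcal B}(\sigma,\gamma)$ for all $\sigma,\gamma$. They are *equivalent* if this holds for all $\epsilon>0$. A DiPA is *perfectly private* if, for all $\epsilon$, changing the real entries of $\sigma$ never changes $\Pr^\epsilon_{\mathcal A}(\sigma,\gamma)$.

**Example 1.** Let $\mathcal A$ store its first noisy input and report whether the second is at least as large. It uses scaling factors $1$ and $2$, in that order, and means $0$. Let $\mathcal B$ use the factors in the opposite order. The difference of the two noises has the same law in both automata, so they are equivalent. Now add to each a third step, with factor $1$, that also compares its input with the stored value. Example 2 shows that the resulting automata are inequivalent.

Our results are the following.

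**Theorem 1.** *Let $\mathcal A,\mathcal B$ be DiPA with $s$ states in total and at most $k\ge1$ variables each.*

1. *If they are equivalent at one algebraic $\epsilon>0$, they are equivalent.*
2. *If they are inequivalent, there is $n\le(s+k)^{O(k^2)}$ such that, at every algebraic $\epsilon>0$, they differ on some input of length $n$.*

*Deciding equivalence is PSPACE-complete. It is PSPACE-hard already for well-formed, output-distinct automata.*

**Theorem 2.** *Deciding whether a DiPA is perfectly private is PSPACE-complete.*

**Theorem 3.** *Given DiPA $\mathcal A,\mathcal B$, it is undecidable whether $\Pr^\epsilon_{\mathcal A}(\sigma,\gamma)\le\Pr^\epsilon_{\mathcal B}(\sigma,\gamma)$ for all $\epsilon>0$, $\sigma$ and $\gamma$.*

### 3.3 Densities

For the upper bounds, we may assume that all means and scaling factors are integers. To arrange this, multiply them, the inputs and the real outputs by a common denominator $m$, and replace $\epsilon$ by $\epsilon/m^2$.

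A *run* is a path of transitions from the initial state. Its *pattern* records two things about each step: whether it is an input step, and which symbol it outputs. A special symbol stands for any real output.

For a pattern of length $n$ we use coordinates $x=(a_1,y_1,\dots,a_n,y_n)$, where $a_i$ is the input and $y_i$ the real output of step $i$. A coordinate that the step does not use is a dummy. Put $\hat a_i=a_i$ at input steps and $\hat a_i=0$ elsewhere.

Fix a run $\rho$. Let $f_i$ and $f_i'$ be the densities of $\mathsf{Lap}(d_i\epsilon,\mu_i)$ and $\mathsf{Lap}(d_i'\epsilon,\mu_i')$ at its $i$th step. Let $I$ and $I'$ be the sets of steps that output $\mathsf{insample}$ and $\mathsf{insample}'$. The density of following $\rho$ with the given real outputs is
$$
p_\rho(x)=\prod_{i\in I}f_i(y_i-\hat a_i)\prod_{i\in I'}f'_i(y_i-\hat a_i)\int[z\text{ satisfies the guards of }\rho]\prod_{i\notin I}f_i(z_i-\hat a_i)\,dz_i .\tag{1}
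$$
Here $z_i$ is the value of $\mathsf{insample}$ at step $i$, and $z_i=y_i$ for $i\in I$.

Let $\Delta_w$ be the sum of $p_\rho$ over the runs of $\mathcal A$ with pattern $w$, minus the corresponding sum for $\mathcal B$. It is a bounded function. Output probabilities are continuous in the inputs. Hence the automata are equivalent at $\epsilon$ if and only if every $\Delta_w$ vanishes almost everywhere.

## 4 Cone Automata

A cone automaton introduces a real variable $x_j$ at its $j$th step and links it to at most one earlier variable. Put $x_0=0$, and fix a finite set $\mathcal O\subset\mathbb Z$ of *offsets* containing $0$. A *point* is a formal expression $x_p+\nu$ with $\nu\in\mathcal O$. It is a *constant* if $p=0$.

**Definition 2.** A *cone automaton* is a finite nondeterministic automaton with $\kappa$ registers. The registers hold points and initially hold $0$. Parallel transitions are allowed. Each transition carries

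- a weight $cE^q$, where $c\in\mathbb Q$, $q\in\mathbb Z$ and $E$ is an indeterminate;
- an offset $\nu\in\mathcal O$, an exponent $\lambda\in\mathbb Z$, and an order $r\in\{0,\dots,M\}$;
- a *link*, which is absent or has the form "$>\pi$" or "$=\pi$", where $\pi$ is a constant or the content of a specified register.

Taken as step $j$, the transition contributes the factor
$$\chi_j=1,\qquad \chi_j=[x_j+\nu>\pi],\qquad\text{or}\qquad\chi_j=[x_j+\nu=\pi],$$
according to its link. It may then store $x_j+\nu$ in one register. The value of a word $\omega$ of length $n$ is
$$
\mathcal C_\epsilon(\omega)=\sum_{\text{accepting runs on }\omega}\ \prod_{j=1}^n c_je^{\epsilon q_j}(\epsilon^{-1}\partial_j)^{r_j}\ \Big(e^{\epsilon\lambda\cdot x}\prod_{j=1}^n\chi_j\Big).
$$

We use two kinds of cone automata. A *differential* one has no equality links, and its values are distributions on $\mathbb R^n$. A *pointwise* one has all orders $0$, and its values are functions defined at every point of $\mathbb R^n$.

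We call an automaton built from $\mathcal A,\mathcal B$ *succinct* if its states and transitions have descriptions of polynomial length and can be listed in polynomial space.

### Removing the noise

Let $L(X)=\prod_d(1-X^2/d^2)$, where $d$ ranges over the distinct scaling factors of $\mathsf{insample}$ in $\mathcal A$ and $\mathcal B$. Put
$$
D_i=\epsilon^{-1}(\partial_{a_i}+\partial_{y_i}),\qquad T_w=\epsilon^{-o(w)}\prod_{\text{input steps }i}L(D_i)\ \Delta_w,
$$
where $o(w)$ is the number of real outputs in $w$. The Fourier multiplier of $\prod_iL(D_i)$ is a polynomial that is at least $1$ everywhere. The operator is therefore injective on tempered distributions, and
$$
\mathcal A,\mathcal B\text{ are equivalent at }\epsilon\iff T_w=0\text{ for all }w.\tag{2}
$$

**Lemma 4.** *There is a succinct differential cone automaton $\mathcal D$, independent of $\epsilon$, with $\mathcal D_\epsilon(w_1\#\cdots w_n\#)=T_w$ for every pattern $w$ and with no accepting runs on other words. It has $(s+k)^{O(k^2)}$ states, $\kappa=2k+2$ registers, $M\le2s$ and $|\mathcal O|\le3s+1$.*

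*Proof sketch.* By (D1), one factor of $L$ removes the noise from an input. The unobserved samples of non-input steps are integrated out explicitly. The automaton then guesses the position of each new point among the points it remembers, and writes membership in that interval as a difference of two links. The full proof is in Appendix A. ∎

**Example 2.** Take the three-step automata of Example 1, with $\epsilon=1$ and the pattern in which both answers are positive. Writing $\partial_i$ for $\partial_{a_i}$, we get
$$T_w=\tfrac34(\partial_1^2-\partial_2^2)(1-\tfrac14\partial_3^2)\big([a_2>a_1][a_3>a_1]\big).$$
On this function $\partial_1=-\partial_2-\partial_3$, so $\partial_1^2-\partial_2^2$ acts as $\partial_3(2\partial_2+\partial_3)$. Thus $\partial_2\partial_3T_w$ is a nonzero combination of derivatives of $\delta(a_2-a_1)\delta(a_3-a_1)$, and the automata are inequivalent. Yet $T_w$ vanishes wherever the three inputs are distinct.

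### Removing the derivatives

Example 2 shows that ties cannot be ignored. The next lemma turns all the information carried by ties into ordinary function values.

**Lemma 5.** *Let $\mathcal D$ be a differential cone automaton with $N$ states. There is a pointwise cone automaton $\mathcal P$, independent of $\epsilon$, with $N(M+1)^\kappa$ states and the same registers and offsets, that has the following property. Its letters are those of $\mathcal D$ with labels $\alpha_j\in\{0,\dots,2M\}$ and $\beta_j\in\{0,1\}$ attached, and for all $\epsilon>0$ and all $\omega$,*
$$\mathcal D_\epsilon(\omega)=0\iff\mathcal P_\epsilon(\omega,\alpha,\beta)\text{ vanishes everywhere for all }\alpha,\beta.$$
*If $\mathcal D$ is succinct and $M,\kappa$ are polynomially bounded, then $\mathcal P$ is succinct.*

*Proof sketch.* Near a point $x$, we test $\mathcal D_\epsilon(\omega)$ against the monomial with exponent $\alpha$, cut off at distances $h_1\ll\dots\ll h_n$. The result is a Laurent series in $h$, and $\mathcal P$ computes its coefficient at $h^\beta$. Coefficients with $\beta\in\{0,1\}^n$ suffice to detect a nonzero value. For these coefficients, only powers of degree at most $M$ pass along a link, so finite memory is enough. The full proof is in Appendix B. ∎

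## 5 Equivalence is in PSPACE

Fix a pointwise cone automaton $\mathcal P$ with $N'$ states.

### Shapes

In a run of $\mathcal P$, call an index $j\ge1$ *free* if step $j$ has no equality link. Whenever a step with link "$=\pi$" stores its new point, let it store $\pi$ instead. This does not change the product $\prod_j\chi_j$, and we adopt this convention from now on. Every register then holds a point $x_p+\nu$ in which $p$ is free or $0$.

**Definition 3.** A *shape* $S$ of length $n$ is a sequence of factors
$$\chi_j\in\{\,1,\ [x_j>x_p+c],\ [x_j=x_p+c]\,\},\qquad 1\le j\le n,$$
where $c\in\mathcal O-\mathcal O$ and the *target* $p<j$ is free or $0$. Write $\chi_S$ for their product.

Every run has a shape. Give the run the monomial $\prod_jc_jE^{q_j}t_j^{\lambda_j}$. In it, substitute $t_j=E^ct_p$ for each factor $[x_j=x_p+c]$, with $t_0=1$. Let $C_{\omega,S}$ be the sum of the resulting monomials over the accepting runs on $\omega$ with shape $S$. It is a Laurent polynomial over $\mathbb Q$ in $E$ and the $t_j$ with $j$ free. By construction,
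$$
\mathcal P_\epsilon(\omega)(x)=\sum_S C_{\omega,S}\big(e^\epsilon,(e^{\epsilon x_j})_{j\text{ free}}\big)\,\chi_S(x).\tag{3}
$$

**Lemma 6.** *$\mathcal P_\epsilon(\omega)$ vanishes everywhere if and only if $C_{\omega,S}(e^\epsilon,\cdot)=0$ for every shape $S$.*

*Proof.* One direction follows from (3). For the other, discard the shapes with $C_{\omega,S}(e^\epsilon,\cdot)=0$ and suppose that some remain. Choose a remaining shape with the most free indices. Let $F$ be the affine subspace defined by its equalities.

The subspace of a shape determines its equalities. Indeed, $j$ is non-free exactly when $x_j-x_p$ is constant on the subspace for some $p<j$, and its target is then the least such $p$. By the choice of $F$, a remaining shape with different equalities has a subspace that does not contain $F$. Its term in (3) therefore vanishes almost everywhere on $F$.

The free variables are coordinates on $F$. The other terms of (3) form a nontrivial linear combination of distinct products
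$$\prod_{j\text{ free}}e^{\epsilon\lambda_jx_j}\chi_j,$$
which involve only these coordinates. We claim that such products are linearly independent modulo null sets.

Fix generic values of all free coordinates but the last. The thresholds $x_p+c$ are then distinct for distinct pairs $(p,c)$. The one-variable functions $e^{\epsilon\lambda x}$ and $e^{\epsilon\lambda x}[x>b]$, as $\lambda$ and $b$ vary, are linearly independent. This separates the products by their last factor, and induction proves the claim. Hence (3) does not vanish identically on $F$. ∎

### Short witnesses

**Lemma 7.** *Put $R=N'\big((\kappa+1)|\mathcal O|+1\big)^\kappa$. If some $C_{\omega,S}$ is nonzero, then one with $|\omega|<(\kappa+1)R$ is nonzero.*

*Proof.* Choose $C_{\omega,S}\ne0$ with $n=|\omega|$ minimal. For $0\le i\le n$, call $p\in\{1,\dots,i\}$ *open at $i$* if it is the target in $S$ of some $j>i$. In a run with shape $S$, each index open at $i$ must occur in a register after step $i$. So the number $m_i$ of open indices is at most $\kappa$. List them in increasing order.

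The *profile* of a run after step $i$ consists of its state and a description of each register. A register holding $x_p+\nu$ is described by $\nu$ and the place of $p$ in the list, with place $0$ for $p=0$. If $p\ge1$ is not in the list, the register is described as *closed*. For a given length of the list there are at most $R$ profiles.

No later link uses the content of a closed register. So the profile determines which continuations have the required shape, and what they contribute. Splitting the runs after step $i$ gives
$$C_{\omega,S}=U_i\cdot V_i,$$
where the vectors $U_i$ and $V_i$ are indexed by profiles and sum the monomials of prefixes and suffixes respectively.

The only variables shared by $U_i$ and $V_i$ are $E$ and the $t_p$ with $p$ open. Rename the latter $\zeta_1,\dots,\zeta_{m_i}$, in order. Give all other $t$-variables fresh names, different for each vector.

Suppose that $i<i'$ and $m_i=m_{i'}$. Delete steps $i+1,\dots,i'$ from $\omega$ and $S$. Redirect each link to an index open at $i'$ to the index with the same place in the list at $i$. Open indices are free, so the result is a shape. Up to renaming, its Laurent polynomial is $U_i\cdot V_{i'}$. By minimality, $U_i\cdot V_{i'}=0$.

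Now fix $m$ and consider the matrix $(U_i\cdot V_{i'})$ indexed by the positions with $m$ open indices. It is triangular with nonzero diagonal. Over the field of rational functions in all the variables, its rank is at most $R$. Each of the $\kappa+1$ values of $m$ therefore occurs at most $R$ times, and $n+1\le(\kappa+1)R$. ∎

### Proof of Theorem 1, except hardness

Let $\mathcal P$ be obtained from Lemmas 4 and 5, and consider the condition
$$C_{\omega,S}=0\quad\text{for all }\omega\text{ and }S.\tag{4}$$
By (2) and Lemmas 4–6, condition (4) implies equivalence at every $\epsilon>0$.

If (4) fails, Lemma 7 gives a nonzero $C_{\omega,S}$ with $|\omega|<(\kappa+1)R\le(s+k)^{O(k^2)}$. For algebraic $\epsilon>0$ the number $e^\epsilon$ is transcendental, so $C_{\omega,S}(e^\epsilon,\cdot)\ne0$. Then $T_w\ne0$ for the pattern $w$ underlying $\omega$. This proves parts 1 and 2.

It remains to decide (4) in polynomial space. For words within the bound of Lemma 7, all exponents in $C_{\omega,S}$ have absolute value at most some computable $\Lambda$ that is exponential in the input size. A nonzero Laurent polynomial with these exponents is nonzero at some point with coordinates in $G=\{1,\dots,2\Lambda+1\}$.

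For each value $E\in G$ we build a $\mathbb Q$-weighted automaton $W_E$. A state consists of a profile and the values in $G$ of the $t_p$, for a list of at most $\kappa$ indices $p$. The $j$th letter specifies

- the $j$th letter of $\omega$;
- the $j$th factor of $S$, with its target named by a place in the list or by $0$;
- a value $t_j\in G$, if $j$ is free;
- which indices stay in the list, and whether the free index $j$ joins it.

Matrix entries are sums of $cE^qt_j^\lambda$ over the matching transitions of $\mathcal P$. For non-free $j$, the value of $t_j$ is computed from its equality. Inconsistent words get value $0$.

Every other value of $W_E$ is an evaluation of some $C_{\omega,S}$. Conversely, every evaluation of a nonzero $C_{\omega,S}$ on the grid occurs, by listing the open indices. So (4) holds if and only if every $W_E$ is zero.

Each $W_E$ has exponentially many states and letters, and its entries have exponentially many bits. It can be written out using polynomial work space, since $\mathcal P$ is succinct and iterated sums and products of rationals are in NC. We run the polylogarithmic-space test of Section 2 on $W_E$, recomputing its bits when needed. This takes polynomial space. ∎

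### Proof of Theorem 2, except hardness

Define $\Delta_w$ using $\mathcal A$ alone. Perfect privacy says that $\partial_{a_i}\Delta_w=0$ for all $\epsilon$, all $w$ and all input steps $i$. By injectivity on tempered distributions, this is equivalent to $\partial_{a_i}T_w=0$.

Modify $\mathcal D$ to accept only words in which exactly one input step is marked, and to increase the order of $a_i$ by one at that step. We must decide whether all values of this differential cone automaton vanish. The preceding proof does so in polynomial space. ∎

## 6 Hardness and Undecidability

In this section all states are input states and all scaling factors are $1$. Means are $0$ unless stated otherwise.

**Hardness in Theorem 1.** We use the encoding of a tape from the hardness proof in [4]. Take a deterministic, always halting, polynomial-space machine with a binary tape that decides a PSPACE-complete language, and fix its input.

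The DiPA keeps the machine's state and head position in its control. It first stores a reference sample $\mathsf v_0$. It represents cell $i$ by a variable $\mathsf v_i$, with $\mathsf v_i<\mathsf v_0$ meaning $0$.

- To write a bit, it stores $\mathsf{insample}$ in $\mathsf v_i$ under the guard $\mathsf{insample}<\mathsf v_0$ or $\mathsf{insample}\ge\mathsf v_0$, as appropriate.
- To read a bit, it has two transitions with different outputs, guarded by $\mathsf v_i\le\mathsf{insample}<\mathsf v_0$ and by $\mathsf v_0\le\mathsf{insample}<\mathsf v_i$.

It writes the initial tape and then simulates the machine. The runs of positive probability are exactly the prefixes of the correct simulation.

On acceptance, let $\mathcal A$ output a new symbol $\top$ and let $\mathcal B$ output $\bot$. They are equivalent if and only if the machine rejects. Both are output-distinct. Both are well-formed, because each structure forbidden in [4] yields arbitrarily long feasible runs. ∎

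Simulating a binary counter in the same way shows that a shortest distinguishing input can have length $2^{\Omega(k)}$ with $O(k)$ states.

**Hardness in Theorem 2.** In $\mathcal A$, change every output other than $\top$ to $\bot$. Send all missing guard outcomes, and all halting states, to a sink that outputs $\bot$ forever. Each state tests at most two variables, so the size stays polynomial.

If the machine rejects, the output is always $\bot^n$. If it accepts, $\top$ has positive probability. That probability tends to $0$ as the input at the first write tends to infinity in the direction that violates the guard. So the automaton is perfectly private if and only if the machine rejects. ∎

**Proof of Theorem 3.** Take a two-counter machine that starts with zero counters and decrements only positive counters. We build $\mathcal A$ and $\mathcal B$ and couple their noise, so that both receive the same *raw* value, input plus centered noise, at each step. Automaton $\mathcal A$ sees raw values. Automaton $\mathcal B$ can see a raw value shifted by $\pm1$, by using a state with that mean. Ties have probability zero.

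Both automata perform checks. When a check of $\mathcal A$ fails, $\mathcal A$ stops. When a check of $\mathcal B$ fails, $\mathcal B$ sets a flag and continues. Automaton $\mathcal A$ stores one interval for each counter.

- *Initialization.* Read raw values $l,u$. Automaton $\mathcal A$ checks $l<u$ and assigns $(l,u)$ to both counters. Automaton $\mathcal B$ checks $u<l+1$. Both remember $u$.
- *Adding $\theta\in\{1,-1\}$ to a counter.* Read $p,q,p',q'$. Automaton $\mathcal A$ checks that $p<q$ and that both lie in the counter's interval. It replaces the interval by $(p',q')$. Automaton $\mathcal B$ checks $p+\theta<p'<q'<q+\theta$.
- *Zero test.* Read $p$. Automaton $\mathcal A$ checks that $p$ lies in the counter's interval. Both take the zero branch exactly when $p<u$.

At the halting instruction, $\mathcal A$ outputs $\top$, and $\mathcal B$ outputs $\top$ exactly when its flag is set. Both then stop. All other outputs are $\bot$.

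Until $\mathcal A$ stops, both follow the same instructions. If all checks of both succeed, a counter with value $c$ has an interval inside $(l+c,u+c)$. Since $u<l+1$, all zero tests are then correct.

Suppose the machine does not halt. Whenever $\mathcal A$ reaches the halting instruction, the flag of $\mathcal B$ is set. So every output sequence produced by $\mathcal A$ is also produced by $\mathcal B$ under the coupling, and the inequality holds.

Suppose the machine halts. Choose inputs that follow its computation and pass all checks strictly. As $\epsilon\to\infty$, the probability of the final output $\top$ tends to $1$ for $\mathcal A$ and to $0$ for $\mathcal B$, so the inequality fails. ∎

## 7 Related Work

**Online programs and comparison with [3, 4].** These papers decide whether privacy holds for some constant. Their criteria do not depend on the values of the scaling factors, whereas equivalence does (Example 1). They also reason about one run at a time, which is why their necessity proofs need output distinction. We sum over runs and account for cancellation exactly. Farzan, Li, Nikolov and Nittoor [7] approach decision procedures for privacy through couplings.

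**Decision procedures on finite domains.** Barthe et al. [1] compute output probabilities of Laplace programs symbolically, and decide privacy for finite input and output domains. Here the inputs are real and their number is unbounded.

**Equivalence of weighted automata.** The rank argument in Lemma 7 goes back to Schützenberger [11] and Tzeng [12]. Darwin and Kiefer [5] treat hidden Markov models with continuous observations and finitely many hidden states.

The closest result we know is due to Bojańczyk, Klin and Moerman [2], who decide equivalence of weighted register automata over $(\mathbb Q,<)$ in exponential time. Their method uses invariance under all order automorphisms. Additive noise destroys this invariance, as do state-dependent means and noisy thresholds. Lemmas 4–7 handle these features.

**Arrangements of hyperplanes.** Expansions in products of Heaviside functions were studied by Varchenko and Gelfand [14]. For the hyperplanes $x_i=x_j$, a standard basis is indexed by increasing forests. Lemma 6 adapts this basis to offsets, ties and exponential coefficients.

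**Undecidability.** The contrast between Theorems 1 and 3 parallels the classical one for probabilistic automata [10, 12]. Encoding counters by open constraints is an idea of Henzinger and Raskin [15].

## 8 Discussion

**Use in privacy proofs.** A DiPA that is equivalent to a well-formed one inherits the privacy bound of [4], whatever its own graph looks like. Theorem 1 makes such a certificate checkable. It does not decide differential privacy for arbitrary DiPA.

**The noise.** Fact (D1) is the reason the noise can be removed by an operator of finite order. Our proof does not cover Gaussian noise.

**The guards.** Each variable receives one offset, when it is introduced. This is why replacing tied points in Section 5 keeps offsets in a finite set. Guards such as $\mathsf{insample}\ge\mathsf v+1$ would let offsets accumulate, and they are not covered.

**The budget.** Part 1 of Theorem 1 uses the transcendence of $e^\epsilon$. We make no claim that equivalence at a single transcendental $\epsilon$ implies equivalence.

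## 9 Conclusions

Equivalence and perfect privacy of DiP automata are PSPACE-complete, even when outputs hide the run. Comparing output probabilities by an inequality, for all budgets, is undecidable. We have not implemented the algorithm. It remains open whether one can compute the least number of variables of an equivalent DiPA, and whether one can decide if a DiPA is equivalent to some well-formed one.

## A Removing the Noise: Proof of Lemma 4

Fix a run $\rho$ of $\mathcal A$ or $\mathcal B$. We expand its contribution to $T_w$, and then show that a cone automaton generates the expansion.

**Input noise.** Obtain $g_\rho$ from (1) as follows. At each input step $i\notin I$, replace the integration against $f_i(z_i-a_i)$ by the substitution $z_i=a_i+\mu_i$. At such a step, $g_\rho$ depends on $(a_i,y_i)$ only through $z_i$ and $y_i-a_i$.

Thus $p_\rho$ is the average of $g_\rho$ over independent $\mathsf{Lap}(d_i\epsilon,0)$ shifts at these steps, each applied to both $a_i$ and $y_i$. By (D1),
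$$\prod_iL(D_i)\,p_\rho=\prod_iL_i(D_i)\,g_\rho,$$
where the products range over input steps. Here $L_i=L$ for $i\in I$, and $L_i(X)=L(X)/(1-X^2/d_i^2)$ otherwise. Each $L_i(D_i)$ is a rational combination of monomials in $\epsilon^{-1}\partial_{a_i}$ and $\epsilon^{-1}\partial_{y_i}$ of degree at most $2s$.

**Hidden samples.** The remaining integration variables belong to non-input steps outside $I$. Call these samples *hidden* and the others *visible*.

Non-input steps have the guard $\mathsf{true}$, so a hidden sample is compared only with later visible samples. Its integral therefore separates from the others. It equals
$$\max\{0,\ F_i(u_i)-F_i(l_i)\},\tag{5}$$
where $F_i$ is the distribution function of $f_i$. Here $l_i$ is the largest visible sample required to lie below $z_i$, and $u_i$ is the smallest required to lie above it. Missing bounds are $-\infty$ and $+\infty$ respectively. Both bounds can be maintained step by step, and they are final once $z_i$ is no longer stored.

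Hence $g_\rho$ is the product of the output densities, the factors (5), and the indicator of the comparisons between visible samples.

**Points.** Let $\mathcal O$ consist of $0$ and the numbers $\mu,\mu',\mu-\mu'$ of all states. Each non-dummy coordinate defines one point.

| Step | Points | Visible sample |
|---|---|---|
| input, symbol output | $a_i+\mu_i$ | $a_i+\mu_i$ |
| input, $i\in I$ | $a_i+\mu_i$ and $y_i$ | $y_i$ |
| input, $i\in I'$ | $a_i+\mu_i$ and $y_i+\mu_i-\mu_i'$ | $a_i+\mu_i$ |
| non-input, real output | $y_i$ | $y_i$, if $i\in I$ |

We *track* the constants, the visible samples held in storage variables, the current bounds of the stored hidden samples, and the points of the current step. At most $2k+2$ tracked points are non-constant.

**Cells.** Rename the coordinates $x_1,\dots,x_{2n}$. As each new point $x_j+\nu_j$ appears, choose the gap $(\pi_j^-,\pi_j^+)$ between consecutive tracked points in which it lies. The endpoints may be infinite. These choices determine the order of the tracked points, and hence the updates of all bounds. Up to a null set, they partition $\mathbb R^{2n}$ into cells.

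The indicator of a cell is, almost everywhere,
$$\prod_j\Big([x_j+\nu_j>\pi_j^-]-[x_j+\nu_j>\pi_j^+]\Big),\tag{6}$$
where $j$ ranges over the non-dummy coordinates. This follows by induction on $j$, because the earlier factors force $\pi_j^-<\pi_j^+$. A comparison with $-\infty$ is $1$, and one with $+\infty$ is $0$. Expanding (6) gives terms with at most one link for each coordinate.

On a cell, all comparisons between visible samples are determined. So is the sign of each difference in (5), and so is the side of the mean on which each argument of $f_i$, $f_i'$ or $F_i$ lies.

On either side of the mean, these functions are combinations of a constant and one exponential. Each output density also has a factor $\epsilon$, which is cancelled by $\epsilon^{-o(w)}$. On the cell, $\epsilon^{-o(w)}g_\rho$ is therefore a sum of terms $ce^{\epsilon q}e^{\epsilon\lambda\cdot x}$, with $c$ rational and $q,\lambda$ integral.

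A coordinate occurs in at most one output density. It occurs in at most $k$ factors (5), since a visible sample meets hidden samples only in its own guard. So each $\lambda_j$ is a sum of at most $k+1$ signed scaling factors.

**The automaton.** The automaton $\mathcal D$ chooses $\mathcal A$ with sign $+$ or $\mathcal B$ with sign $-$, and guesses a run with the pattern being read. It uses two transitions per step, one for $a_i$ and one for $y_i$. It also guesses the gaps, one term from each factor of (6), one monomial of each $L_i(D_i)$, and one exponential term from each output density and each factor (5). It discards cells on which $g_\rho$ vanishes. Dummy coordinates get no link and exponent $0$.

The registers hold the non-constant tracked points. The control records their order among the constants, their offsets and roles, and the parameters of the stored hidden samples.

A factor (5) is expanded only when its hidden sample is dropped, which may be after the coordinates in it were introduced. So $\mathcal D$ guesses $\lambda_j$ when it introduces $x_j$, and records the part not yet accounted for. It checks that this part is zero when the point ceases to be tracked. The last transition drops all samples and points.

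Accepting runs now correspond exactly to the terms of the expansion. The recorded exponents take $s^{O(k)}$ values per register, and the remaining control information takes $(s+k)^{O(k)}$ values. Each transition is specified by polynomially many bits of choices and is computable from them in polynomial time. This gives the stated bounds and succinctness. ∎

## B Removing the Derivatives: Proof of Lemma 5

Let $T=\mathcal D_\epsilon(\omega)$ and $n=|\omega|$. Fix a smooth even function $\varphi$ that equals $1$ on $[-\frac12,\frac12]$, is supported in $[-2,2]$, and satisfies $\int_0^\infty\varphi=1$.

Given $x\in\mathbb R^n$ and $\alpha\in\mathbb N^n$, use local coordinates $u=\epsilon(x'-x)$ and the test function
$$\psi(x')=\epsilon^n\prod_{j=1}^n\psi_j(u_j),\qquad\psi_j(u)=u^{\alpha_j}\varphi(u/h_j).$$
The widths are positive, satisfy $4h_j<h_{j+1}$, and are sufficiently small depending on $x$. In particular,
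$$p<j\text{ and }u_p\in\operatorname{supp}\psi_p\quad\Longrightarrow\quad|u_p|<h_j/2.\tag{7}$$
Put $u_0=0$.

**Evaluating a run.** Call a link *tight* if its two sides are equal at $x$. On the support of $\psi$, a link that is not tight is constant, and a tight link to $p$ becomes $[u_j>u_p]$.

The contribution of a run to $\langle T,\psi\rangle$ is thus the product of its weight, the factor $e^{\epsilon\lambda\cdot x}$, the values at $x$ of its non-tight links, and
$$\int\prod_{j\text{ tight}}[u_j>u_{p(j)}]\ \prod_{j=1}^n e^{\lambda_ju_j}(-1)^{r_j}\psi_j^{(r_j)}(u_j)\,du .$$

Expand the exponentials in power series and integrate in the order $u_n,\dots,u_1$. Suppose that $u_j$ occurs with power $m_j$ when its turn comes, and put
$$e_j=m_j+\alpha_j-r_j+1 .$$
We drop the subscript $j$ in the next two formulas. Without a tight link, the integral is
$$(-1)^r\int_{\mathbb R}u^m\psi_j^{(r)}(u)\,du=A\,h^{e}.\tag{8}$$
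With a tight link to $p$, we write $\int_{u_p}^\infty=\int_0^\infty-\int_0^{u_p}$ and use (7) to get
$$(-1)^r\int_{u_p}^\infty u^m\psi_j^{(r)}(u)\,du=B\,h^{e}+K\,u_p^{e}.\tag{9}$$
Here $A$ and $B$ are the integrals of $(-1)^ru^m(u^\alpha\varphi)^{(r)}$ over $\mathbb R$ and over $(0,\infty)$. The last term of (9) is present only if $\alpha\ge r$ and $p\ge1$. In that case $e>m$ and
$$K=\frac{(-1)^{r+1}\,\alpha!}{(\alpha-r)!\;e}.$$

Each of these integrations maps an entire function to $h_j^{-M}$ times an entire function. Hence $\langle T,\psi\rangle$ is a convergent Laurent series in $h$. Its coefficients depend only on $T$, $x$ and $\alpha$, since the admissible widths form a nonempty open set. For $\beta\in\{0,1\}^n$, let $J_{\alpha,\beta}(x)$ be the coefficient of $h^\beta$. If $T=0$, all $J_{\alpha,\beta}$ vanish.

**Only small powers contribute.** Consider a term contributing to $h^\beta$. Say that $j$ *passes* if it takes the last term of (9), and *absorbs* otherwise.

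- If $j$ absorbs, then $e_j=\beta_j\le1$. Hence $m_j+\alpha_j\le r_j\le M$.
- If $j$ passes to $p$, then $\beta_j=0$ and $m_j<e_j\le m_p$.

Induction on $j$ gives $m_j\le M$ for all $j$. It follows that $\alpha_j\le2M$ for all $j$, so $J_{\alpha,\beta}=0$ for every other $\alpha$.

The constants that occur are rational. Indeed, the integrand defining $B$ is an integer combination of the functions $u^{e-1+i}\varphi^{(i)}$, with $i\ge1$ if $e=0$. Their integrals over $(0,\infty)$ are $(-1)^ii!$ for $e=1$ and $(-1)^i(i-1)!$ for $e=0$. By parity, $A=2B$ for $e=1$ and $A=0$ for $e=0$.

**The automaton $\mathcal P$.** It simulates $\mathcal D$, keeping the same offsets, exponents and register updates, and setting all orders to $0$. For each register it keeps a *debt* in $\{0,\dots,M\}$, initially $0$. The debt is the power that later steps must still pass to the stored variable.

At step $j$, it guesses $m_j\le M$ and the power $b_j\le m_j$ contributed by $e^{\lambda_ju_j}$. It multiplies the weight by $\lambda_j^{b_j}/b_j!$. Using the order $r_j$ of the simulated transition, it computes $e_j$ and chooses a row of the following table.

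| Link in $\mathcal D$ | Link in $\mathcal P$ | Requirement | Extra factor |
|---|---|---|---|
| absent | absent | $e_j=\beta_j$ | $A$ |
| $>\pi$ | $>\pi$ | $e_j=\beta_j$ | $A$ |
| $>\pi$ | $=\pi$ | $e_j=\beta_j$ | $B$ |
| $>\pi$ | $=\pi$ | $\beta_j=0$, $\alpha_j\ge r_j$, and $\pi$ is in a register with debt at least $e_j$ | $K$ |

In the last row, the debt of that register is decreased by $e_j$. The new point receives the debt $m_j-b_j$. A point must have debt $0$ if it is not stored, when it is overwritten, and at the end of the word.

The accepting runs of $\mathcal P$ enumerate exactly the terms that contribute to $h^\beta$. Hence $\mathcal P_\epsilon(\omega,\alpha,\beta)=J_{\alpha,\beta}$ at every point. The claims on size and succinctness follow from the construction.

**A nonzero $T$ is detected.** Suppose that $T\ne0$. The hyperplanes $x_j-x_p=c$, for $0\le p<j\le n$ and $c\in\mathcal O-\mathcal O$, divide $\mathbb R^n$ into finitely many relatively open faces. Choose a face of largest dimension that meets the support of $T$, and a point in the intersection. Let $F$ be the affine hull of the face.

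A small neighborhood of that point meets only this face and faces of larger dimension. In this neighborhood, $T$ is therefore supported in $F$.

The subspace $F$ is given by equations $x_j=x_{p(j)}+c_j$ for certain *dependent* indices $j$. We choose $p(j)$ least, so that $p(j)<j$ and $p(j)$ is either $0$ or independent. Use as coordinates the independent $x_p$ and the differences $v_j=x_j-x_{p(j)}-c_j$. By (D2), on a small box,
$$T=\sum_\theta f_\theta\otimes\partial^\theta\delta(v),$$
where the $f_\theta$ are distributions in the independent coordinates and are not all zero.

On this box, each link is constant or depends only on $v$. In the new coordinates, each term of $T$ is thus annihilated by $\partial/\partial x_p$ minus a constant, for every independent $p$. So $T$, and hence each $f_\theta$, is annihilated by a nonzero polynomial in each $\partial/\partial x_p$. By (D3), the $f_\theta$ are exponential polynomials.

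Choose $\theta$ and a point $x\in F$ in the box with $f_\theta(x)\ne0$. Put $(\alpha_j,\beta_j)=(\theta_j,0)$ for dependent $j$, and $(\alpha_p,\beta_p)=(0,1)$ for independent $p$.

For dependent $j$ we have $u_j=u_{p(j)}+\epsilon v_j$. By (7), the cutoff of $u_j$ equals $1$ near $v=0$ on the support of the independent cutoffs. Therefore
$$\langle T,\psi\rangle=\sum_{\theta'\le\theta}c_{\theta'}\int f_{\theta'}(x+u/\epsilon)\prod_{j\text{ dependent}}u_{p(j)}^{\theta_j-\theta_j'}\prod_{p\text{ independent}}\varphi(u_p/h_p)\,du_p,$$
with nonzero constants $c_{\theta'}$.

Substitute $u_p=h_p\tilde u_p$. The coefficient of $h^\beta=\prod_ph_p$ is obtained by evaluating everything except the cutoffs at $u=0$. All terms with $\theta'\ne\theta$ vanish there. So $J_{\alpha,\beta}(x)$ is a nonzero multiple of $f_\theta(x)$. As shown above, this forces $\alpha_j\le2M$ for all $j$, and hence $\mathcal P_\epsilon(\omega,\alpha,\beta)(x)\ne0$. ∎
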